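\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\Bf}{\bm{f}}
\newcommand{\Bq}{\bm{q}}
\newcommand{\Bu}{\bm{u}}
\newcommand{\Bd}{\bm{d}}
\newcommand{\Be}{\bm{e}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BB}{\bm{B}}
\newcommand{\Btau}{\bm{\tau}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Unconditional Kernel Localization for Adams Methods of Arbitrary Order in the Discovery of Dynamical Systems}
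\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an Adams--Bashforth (A-B) or Adams--Moulton (A-M) scheme is used to learn a vector field from a sampled trajectory, the discrete equations leave several grid values undetermined. Liu and Gu showed that this ambiguity is confined to exponential boundary layers if the scheme satisfies a root condition, which they checked numerically for A-B schemes with at most six steps and A-M schemes with two to five steps. This paper removes the condition. First, we prove by a $2$-adic argument that the discovery polynomial of every Adams scheme except the trapezoidal rule has simple roots, none of which lies on the unit circle. Kernel localization therefore holds for every step number $M\geq2$, and we obtain it with optimal rates and a minimal set of endpoint values. Second, we determine the layers for large $M$. The terminal layer carries $M/3+O(\log M)$ modes, and a single explicit phase determines both decay rates asymptotically. The roots come within $O(M^{-2})$ of the unit circle for infinitely many $M$. As a consequence of the first result, each of these schemes admits exactly one division of its auxiliary conditions between the two endpoints that gives a uniformly well-conditioned square system, and the known grid and whole-trajectory error estimates extend to all orders.
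\end{abstract}

\section{Introduction}\label{sec:intro}
In the discovery of dynamics, one observes a solution of a differential equation and seeks its right-hand side. We consider
\begin{equation}\label{eq:ode}
\dot{\Bx}(t)=\Bf(\Bx(t)),\quad 0<t\leq T,\qquad \Bx(0)=\Bx_{\rm init}\in\R^d,
\end{equation}
with $\Bf$ unknown. The data are the states $\Bx_n=\Bx(t_n)$ at the times $t_n=nh$, where $h=T/N$ and $0\leq n\leq N$. The goal is to approximate $\Bf$ on the curve traced by $\Bx$.

Methods for this problem include symbolic regression \cite{Schmidt2009}, sparse regression \cite{Brunton2016}, and neural networks trained on the residual of a linear multistep method (LMM) \cite{Raissi2018}. In the last approach, a component $f$ of $\Bf$ is constrained by a banded Toeplitz system $\BB_h\Bf_h=\Bq_h$ for its values at the samples. The rows of $\BB_h$ contain the coefficients of the second characteristic polynomial $\sigma$ of the LMM, called the discovery polynomial. For the $M$-step Adams--Bashforth (A-B) and Adams--Moulton (A-M) schemes of order $p$, the kernel of $\BB_h$ has dimension $p-1$.

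Keller and Du \cite{Keller2021} related the stability of this system, completed by initial values, to the roots of $\sigma$. Du, Gu, Yang, and Zhou \cite{Du2022} treated minimization over an approximation class $\calA$. With auxiliary conditions at the initial time, they proved
\begin{equation}\label{eq:du}
|\hat f_{\calA,h}-f|_{2,h}\leq C\kappa_2(\BA_h)(h^p+e_{\calA}),
\end{equation}
where $\BA_h$ is the augmented matrix and $e_{\calA}$ is the approximation error. The condition number $\kappa_2(\BA_h)$ grows exponentially in $N$ once $\sigma$ has a root outside the closed unit disk. Zhu, Wu, and Tang \cite{Zhu2022} obtained estimates without auxiliary or root conditions. They assume analyticity-type bounds on the learned function, which exclude the kernel modes without describing them.

The work closest to this paper is that of Liu and Gu \cite{Liu2026}, who analyzed the kernel itself. Their Theorem 3.2 states that A-B kernel vectors decay exponentially away from the initial index if all roots of $\sigma$ lie in the open unit disk. Their Theorem 3.4 states that A-M kernel vectors decay exponentially away from both endpoints if no root lies on the unit circle. They also derived error bounds along the whole trajectory. The hypotheses were checked by computing roots, for A-B schemes with $M\leq6$ and A-M schemes with $2\leq M\leq5$. The first hypothesis fails at $M=7$, and the second fails for the trapezoidal rule. This leaves open whether localization is a property of the two families or only of some of their members.

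Our first main result settles this question. For \emph{every} A-B and A-M scheme with $M\geq2$, the roots of $\sigma$ are simple and none has modulus one (Theorem~\ref{thm:roots}). Let $\nu_-$ and $\nu_+$ count the roots inside and outside the unit circle. For all large $N$, each kernel vector $(d_0,\ldots,d_K)^\top$ then satisfies
\begin{equation*}
|d_i|\leq C\Big(\rho_-^{\,i}\sum_{j=0}^{\nu_--1}|d_j|+\rho_+^{K-i}\sum_{j=0}^{\nu_+-1}|d_{K-j}|\Big),\qquad 0\leq i\leq K,
\end{equation*}
with $\rho_\pm<1$ (Theorem~\ref{thm:kernel}). The rates cannot be lowered, and no endpoint value can be omitted. Even for the schemes covered in \cite{Liu2026}, the estimates there require a rate strictly larger than $\max\{\rho_-,\rho_+\}$, and in the A-M case they use $2M$ endpoint values in place of $M$.

The second contribution describes the layers at high order. We construct a phase $\varphi(p)$ with explicit asymptotics such that, for large $p$,
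\begin{equation*}
\nu_+=2\lfloor\varphi(p)\rfloor+\chi,\qquad
1-\rho_+\sim\frac{\sqrt3\pi}{p}\{\varphi(p)\},\qquad
1-\rho_-\sim\frac{\sqrt3\pi}{p}\big(1-\{\varphi(p)\}\big).
\end{equation*}
Here $\{\cdot\}$ is the fractional part, $\chi=0$ for A-B schemes, and $\chi=1$ for A-M schemes (Theorem~\ref{thm:asymptotics}). The fractional parts are dense in $[0,1]$, so these asymptotics cannot by themselves exclude a root on the circle. Our proof of Theorem~\ref{thm:roots} is instead arithmetic. Finally, we use localization to choose auxiliary conditions for which the condition number in \eqref{eq:du} stays bounded, and to extend the trajectory estimates of \cite{Liu2026} to all $M\geq2$.

Several ingredients are known. The congruence for the Adams coefficients from which we start is due to Adelberg \cite{Adelberg1998}; see also Young \cite{Young2008}. The integral representation and asymptotics of these coefficients are classical \cite{Blagouchine2017}. The leading term $\nu_+\sim p/3$ is the one predicted by the Jentzsch--Szeg\H{o} theory of sections of power series, surveyed in \cite{Fernandez2015}. Dividing side conditions between the endpoints according to the location of the roots is the principle behind boundary value methods \cite{Brugnano1996,Aceto2007}. To our knowledge, Theorems~\ref{thm:roots} and~\ref{thm:asymptotics} are new.

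Section~\ref{sec:prelim} sets up the discovery systems. Section~\ref{sec:kernel} contains the results on roots and kernels, and Section~\ref{sec:trajectory} derives the error estimates. Section~\ref{sec:numerics} compares the asymptotic formula with published root radii, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}
We adopt the setting of \cite{Du2022,Liu2026}, with an indexing that treats the two Adams families together.

\subsection{Trajectory data}
Fix a component $f$ of $\Bf$ and the matching component $x$ of $\Bx$, so that $\dot x(t)=f(\Bx(t))$, and put $x_n=x(t_n)$. In the error estimates for a scheme of order $p$, we assume that the solution of \eqref{eq:ode} belongs to $C^{p+1}([0,T])^d$. Except in Section~\ref{sec:large}, the scheme is fixed, and constants may depend on it but not on $N$.

\subsection{The Adams discovery system}
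Set $k=-1$ for A-B schemes and $k=0$ for A-M schemes. The $M$-step scheme has order $p=M+1+k$ and involves the grid values with indices $0,\ldots,K$, where $K=N+k$. Let $r=p-1$, and let $\ell_0,\ldots,\ell_r$ be the Lagrange basis for the nodes $0,\ldots,r$. The discovery equations are
\begin{equation}\label{eq:system}
\sum_{m=0}^r b_mf_{n-m}=\frac{x_{n-k}-x_{n-k-1}}h,\quad n=r,\ldots,K,\qquad b_m=\int_k^{k+1}\ell_m(\xi)\dd\xi;
\end{equation}
see \cite[Section III.1]{Hairer1993} for the weights. We abbreviate them as $\BB_h\Bf_h=\Bq_h$. The exact values $f(\Bx_n)$ satisfy each equation up to $O(h^p)$. The discovery polynomial is
\begin{equation*}
\sigma(z)=b_0z^r+b_1z^{r-1}+\cdots+b_r.
\end{equation*}
For $M=1$, the A-B matrix is the identity, while the A-M kernel is spanned by $((-1)^i)_i$ and is not localized. From now on, $M\geq2$.

It will be useful to let $k$ range over all integers while $r$ stays fixed. Define
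\begin{equation}\label{eq:F}
F_k(y)=\int_k^{k+1}(1-y)^\xi\dd\xi=\frac{-y(1-y)^k}{\log(1-y)}=\sum_{j\geq0}a_{k,j}y^j,\qquad P_k(y)=\sum_{j=0}^ra_{k,j}y^j,
\end{equation}
so that $a_{k,j}=(-1)^j\int_k^{k+1}\binom{\xi}{j}\dd\xi$. Newton's interpolation formula reads $\sum_m\ell_m(\xi)\zeta^m=\sum_{j=0}^r\binom{\xi}{j}(\zeta-1)^j$. Integrating it, and using $\ell_m(\xi)=\ell_{r-m}(r-\xi)$ for the second identity, we obtain
\begin{equation}\label{eq:reflection}
z^{-r}\sigma(z)=P_k(1-1/z),\qquad \sigma(1/z)=P_{r-1-k}(1-1/z).
\end{equation}
In particular, $b_r=(-1)^ra_{k,r}$ and $b_0=P_k(1)=a_{k-1,r}$.

\subsection{Non-auxiliary and auxiliary formulations}
Let $\calA$ be a class of continuous functions on a neighborhood of the trajectory, such as a class of neural networks. For such a function $u$, write $\Bu=(u(\Bx_i))_{i=0}^K$ and $|u|_{2,h}=(K+1)^{-1/2}\|\Bu\|_2$. Put
\begin{equation*}
e_{\calA}=\inf_{u\in\calA}\max_{0\leq t\leq T}|u(\Bx(t))-f(\Bx(t))|.
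\end{equation*}
The non-auxiliary loss is $J_h(u)=(N-M+1)^{-1}\|\BB_h\Bu-\Bq_h\|_2^2$.

For the auxiliary formulation, fix integers $n_0,n_T\geq0$, and let $\mathcal J$ consist of the first $n_0$ and the last $n_T$ indices in $\{0,\ldots,K\}$. For $i\in\mathcal J$, one-sided finite differences of the data give values $\tilde f_i=f(\Bx_i)+O(h^p)$. We set
\begin{equation*}
J_{a,h}(u)=\frac1{K+1}\Big(\|\BB_h\Bu-\Bq_h\|_2^2+\sum_{i\in\mathcal J}|u(\Bx_i)-\tilde f_i|^2\Big).
\end{equation*}
The matrix $\BA_h$ is obtained by appending to $\BB_h$ the rows of the identity indexed by $\mathcal J$, and $\kappa_2(\BA_h)=\|\BA_h\|_2/\min_{\|\Be\|_2=1}\|\BA_h\Be\|_2$. This matrix is square when $n_0+n_T=r$. The choice made in \cite{Du2022,Liu2026} is $(n_0,n_T)=(r,0)$.

\section{Kernel localization for Adams systems of arbitrary order}\label{sec:kernel}
Since $\sigma$ has real coefficients, a root of modulus one would be a common root of $\sigma(z)$ and $\sigma(1/z)$. By \eqref{eq:reflection}, two of the polynomials $P_k$ would then share a root. We exclude this by comparing powers of $2$, and then turn the result into kernel estimates.

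\subsection{A 2-adic estimate}
Let $v$ be an extension of the $2$-adic valuation to the algebraic numbers, with $v(2)=1$. Thus $v(\alpha\beta)=v(\alpha)+v(\beta)$, and $v(\alpha+\beta)\geq\min\{v(\alpha),v(\beta)\}$ with equality if $v(\alpha)\neq v(\beta)$. We call $\alpha$ a unit if $v(\alpha)=0$. Let $\Z_{(2)}$ be the ring of rationals with odd denominator. For $k\in\Z$, define
\begin{equation*}
\sum_{j\geq0}c_{k,j}s^j=(2s-1)^kF_0(2s),\qquad Q_k(s)=\sum_{j=0}^rc_{k,j}s^j=(-1)^kP_k(2s).
\end{equation*}
With $c_{k,-1}=0$, multiplication by $2s-1$ gives
\begin{equation}\label{eq:rec}
c_{k+1,j}=2c_{k,j-1}-c_{k,j},\qquad j\geq0.
\end{equation}
The first values are
\begin{equation}\label{eq:values}
(c_{0,j})_{j=0}^3=\big(1,-1,-\tfrac13,-\tfrac13\big),\qquad (c_{-1,j})_{j=0}^3=\big(-1,-1,-\tfrac53,-3\big).
\end{equation}

For $k=0$ and $k=-1$, the first inequality below is a form of the congruences in \cite{Adelberg1998} for the Bernoulli numbers of the second kind and the N\"orlund numbers. We include a short proof for all $k$.

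\begin{lemma}\label{lem:congruence}
For all $k,l\in\Z$ and $j\geq0$,
\begin{equation}\label{eq:congruence}
v(c_{k,j}-1)\geq\lfloor j/2\rfloor+1,\qquad v(c_{k,j}-c_{l,j})\geq\lfloor (j+1)/2\rfloor+1.
\end{equation}
In particular, all coefficients and all roots of $Q_k$ are units.
\end{lemma}

\begin{proof}
Let $\Phi(s)=F_0(2s)$. The series $1/\Phi(s)=\sum_{j\geq0}2^js^j/(j+1)$ has constant term $1$ and coefficients in $\Z_{(2)}$. Hence $c_{0,j}\in\Z_{(2)}$. The identity $1-4s(1-s)=(1-2s)^2$ gives $\Phi(2s(1-s))=(1-s)\Phi(s)$, that is,
\begin{equation*}
\Phi(s)=\frac1{1-s}+\sum_{m\geq1}2^mc_{0,m}s^m(1-s)^{m-1}.
\end{equation*}
The $m$th summand has degree $2m-1$, so it contributes to $s^j$ only if $m\geq\lfloor j/2\rfloor+1$. This proves the first inequality for $k=0$.

For general $k$, we use induction on $j$, starting from the trivial case $j=-1$. By \eqref{eq:rec},
\begin{equation*}
(c_{k+1,j}-1)+(c_{k,j}-1)=2(c_{k,j-1}-1).
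\end{equation*}
The right-hand side has valuation at least $\lfloor(j-1)/2\rfloor+2\geq\lfloor j/2\rfloor+1$. The inequality at level $j$ therefore propagates from $k=0$ in both directions. The second inequality follows from the first and from $c_{k+1,j}-c_{k,j}=2(c_{k,j-1}-c_{k,j})$.

Every $c_{k,j}$ is a unit by \eqref{eq:congruence}. If $v(s)>0$, the constant term of $Q_k(s)$ is the unique term of least valuation. If $v(s)<0$, the same is true of the leading term. In either case $Q_k(s)\neq0$.
\end{proof}

We also need a standard lifting-the-exponent identity.

\begin{lemma}\label{lem:geometric}
Let $s$ be a unit and $\eta=2s-1$. Then $v(1+\eta+\cdots+\eta^{n-1})=v(n)$ for every $n\geq1$.
\end{lemma}

\begin{proof}
Write $n=2^an'$ with $n'$ odd. Then
\begin{equation*}
\sum_{j=0}^{n-1}\eta^j=\Big(\sum_{j=0}^{n'-1}\eta^{2^aj}\Big)\prod_{l=0}^{a-1}\big(1+\eta^{2^l}\big).
\end{equation*}
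Since $v(\eta-1)\geq1$ and $n'$ is odd, the first factor is a unit. The factor $1+\eta=2s$ has valuation $1$. For $l\geq1$, the identity $\eta^2-1=4s(s-1)$ gives $v(\eta^{2^l}-1)\geq2$, and so $v(1+\eta^{2^l})=1$. The total valuation is $a$.
\end{proof}

\subsection{Roots of the discovery polynomials}
Lemma~\ref{lem:congruence} shows that no $a_{k,j}$ vanishes, so $b_0b_r\neq0$. Hence $\sigma$ has $r$ nonzero roots $\lambda$. By \eqref{eq:reflection}, they correspond with multiplicities to the roots $s=(1-1/\lambda)/2$ of $Q_k$.

\begin{theorem}\label{thm:roots}
For every A-B or A-M scheme with $M\geq2$, the following statements hold.
\begin{itemize}
\item[(i)] There is no $\lambda\neq0$ with $\sigma(\lambda)=\sigma(1/\lambda)=0$. In particular, $\sigma$ has no root of modulus one.
\item[(ii)] All roots of $\sigma$ are simple.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $n=r-1-2k$. Thus $n=p$ for A-B schemes and $n=p-2$ for A-M schemes, and in both cases $1\leq n\leq p$. Suppose that $\sigma(\lambda)=\sigma(1/\lambda)=0$, and put $s=(1-1/\lambda)/2$ and $\eta=2s-1$. By \eqref{eq:reflection}, $Q_k(s)=Q_{k+n}(s)=0$. By Lemma~\ref{lem:congruence}, $s$ is a unit, and hence so is $\eta$.

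The recurrence \eqref{eq:rec} gives $\eta Q_l(s)-Q_{l+1}(s)=2c_{l,r}s^p$ for every $l$. Telescoping yields
\begin{equation*}
0=\eta^nQ_k(s)-Q_{k+n}(s)=2s^p\sum_{j=0}^{n-1}c_{k+j,r}\,\eta^{n-1-j}.
\end{equation*}
Therefore,
\begin{equation}\label{eq:key}
c_{k,r}\sum_{j=0}^{n-1}\eta^j=\sum_{j=0}^{n-1}(c_{k,r}-c_{k+j,r})\,\eta^{n-1-j}.
\end{equation}
The left-hand side of \eqref{eq:key} has valuation $v(n)$ by Lemma~\ref{lem:geometric}. The right-hand side has valuation at least $\lfloor p/2\rfloor+1$ by \eqref{eq:congruence}. Hence $n\geq2^{\lfloor p/2\rfloor+1}>p$, which is a contradiction. If $|\lambda|=1$ and $\sigma(\lambda)=0$, then $\sigma(1/\lambda)=\overline{\sigma(\lambda)}=0$, so such roots are excluded.

(ii) By \eqref{eq:values} and \eqref{eq:congruence}, for $k\in\{-1,0\}$ we have
\begin{equation}\label{eq:mod4}
Q_k(s)\equiv1+s+\cdots+s^{p-1}+2(s+k)\pmod{4\Z_{(2)}[s]}.
\end{equation}
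Write $p=2^ap'$ with $p'$ odd. Then
\begin{equation}\label{eq:mod2}
(s-1)Q_k(s)\equiv(s^{p'}-1)^{2^a}\pmod{2\Z_{(2)}[s]}.
\end{equation}
Suppose that $Q_k$ has a multiple root. Its leading coefficient is a unit, so Gauss's lemma gives $Q_k=U^2V$ with $U,V\in\Z_{(2)}[s]$ and $U$ monic and nonconstant. Let $s_0$ be a root of $U$. By \eqref{eq:mod2}, $v(s_0^{p'}-1)>0$. Hence $v(s_0-\omega)>0$ for some $\omega$ with $\omega^{p'}=1$, and so $v(U(\omega))>0$. Since $p'$ is odd, $2$ is unramified in $\mathbb Q(\omega)$, which means that $v$ takes integer values on the nonzero elements of this field. Thus $v(U(\omega))\geq1$. From $Q_k=U^2V$ and $Q_k'=2UU'V+U^2V'$, we get
\begin{equation}\label{eq:double}
v(Q_k(\omega))\geq2,\qquad v(Q_k'(\omega))\geq2.
\end{equation}

Suppose first that $\omega\neq1$. Then $1+\omega+\cdots+\omega^{p-1}=0$. Both $\omega$ and $\omega-1$ are units, the latter because it divides the odd integer $p'$. Hence \eqref{eq:mod4} gives $v(Q_k(\omega))=1$, contrary to \eqref{eq:double}.

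Thus $\omega=1$, and \eqref{eq:mod4} and \eqref{eq:double} give
\begin{equation*}
p+2+2k\equiv0,\qquad \binom p2+2\equiv0\pmod4.
\end{equation*}
For $k=0$, the first congruence makes $\binom p2$ odd, which contradicts the second. For $k=-1$, the two congruences force $p\equiv4\pmod8$. Since $c_{-1,j}\equiv1\pmod8$ for $j\geq4$, \eqref{eq:values} gives $Q_{-1}(1)\equiv-20/3\pmod8$. Hence $v(Q_{-1}(1))=2$, and $V(1)$ is a unit. The multiplicity of $1$ as a root of $U^2V$ modulo $2$ is then even. By \eqref{eq:mod2} with $a=2$, this multiplicity is $3$. This contradiction completes the proof.
\end{proof}

Part (i) shows that the A-M discovery-stability condition of \cite{Liu2026} holds if and only if $M\geq2$. The trapezoidal rule is the case $n=0$, in which the two polynomials in \eqref{eq:reflection} coincide.

\subsection{Kernel estimates}
Let $\nu_-$ and $\nu_+$ be the numbers of roots of $\sigma$ with $|\lambda|<1$ and $|\lambda|>1$. By Theorem~\ref{thm:roots}, $\nu_-+\nu_+=r$. With $\max\emptyset=0$, define
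\begin{equation*}
\rho_-=\max_{\sigma(\lambda)=0,\ |\lambda|<1}|\lambda|,\qquad \rho_+=\max_{\sigma(\lambda)=0,\ |\lambda|>1}|\lambda|^{-1},\qquad \rho=\max\{\rho_-,\rho_+\}.
\end{equation*}
For $\Bd\in\R^{K+1}$, set
\begin{equation*}
E_0(\Bd)=\sum_{j=0}^{\nu_--1}|d_j|,\qquad E_T(\Bd)=\sum_{j=0}^{\nu_+-1}|d_{K-j}|.
\end{equation*}
Terms that refer to an empty set of roots are omitted. We can now state the localization theorem without any stability hypothesis.

\begin{theorem}\label{thm:kernel}
For every A-B or A-M scheme with $M\geq2$, there exist $C$ and $N_0$ such that, for $N\geq N_0$ and $\Bd\in\Ker(\BB_h)$,
\begin{equation}\label{eq:kernel}
|d_i|\leq C\big(\rho_-^{\,i}E_0(\Bd)+\rho_+^{K-i}E_T(\Bd)\big),\qquad i=0,\ldots,K.
\end{equation}
The statement becomes false if a positive rate $\rho_\pm$ is decreased, or if any term is deleted from $E_0$ or $E_T$.
\end{theorem}

\begin{proof}
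By Theorem~\ref{thm:roots}, each kernel vector has the form
\begin{equation}\label{eq:modes}
d_i=\sum_{|\lambda|<1}\alpha_\lambda\lambda^i+\sum_{|\lambda|>1}\alpha_\lambda\lambda^{i-K},
\end{equation}
where the sums run over the roots of $\sigma$. Let $A_-$ and $A_+$ be the sums of $|\alpha_\lambda|$ over the two groups. At $i=0,\ldots,\nu_--1$, the first sum in \eqref{eq:modes} is the image of its coefficients under a fixed invertible Vandermonde matrix, and the second sum is $O(\rho_+^KA_+)$. The analogous statement holds at the last $\nu_+$ indices. Hence
\begin{equation*}
A_-\leq C_1(E_0+\rho_+^KA_+),\qquad A_+\leq C_1(E_T+\rho_-^KA_-).
\end{equation*}
Once $C_1^2(\rho_-\rho_+)^K\leq1/2$, substitution gives $A_-\leq C(E_0+\rho_+^KE_T)$ and $A_+\leq C(E_T+\rho_-^KE_0)$. We insert these bounds into $|d_i|\leq\rho_-^{\,i}A_-+\rho_+^{K-i}A_+$ and use $\rho_+^K\leq\rho_+^{K-i}$ and $\rho_-^K\leq\rho_-^{\,i}$. This proves \eqref{eq:kernel}.

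We prove optimality at the initial endpoint; reversing the indices treats the terminal one. The real decaying solutions $(d_i)_{i\geq0}$ of the homogeneous recurrence form a space of dimension $\nu_-$. For each of them, $E_T\to0$ as $N\to\infty$. Take the real and imaginary parts of $\lambda^i$, where $\lambda$ is a root of modulus $\rho_-$. An estimate with rate $\tilde\rho$ would give $\rho_-^{\,i}\leq C\tilde\rho^{\,i}$ for all $i$, so $\tilde\rho\geq\rho_-$. If a term is deleted from $E_0$, some nonzero decaying solution annihilates the remaining $\nu_--1$ terms. Letting $N\to\infty$ in the estimate would force this solution to vanish.
\end{proof}

Thus an A-B scheme with $\nu_+>0$ does not satisfy the one-sided estimate of \cite{Liu2026}, but its kernel is still localized: it acquires a terminal layer. The error analysis requires the following version with a forcing term.

\begin{lemma}\label{lem:forced}
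Let $M\geq2$, $N\geq N_0$, and $\BB_h\Be=\Btau$. Then
\begin{align}
|e_i|&\leq C\big(\rho_-^{\,i}E_0(\Be)+\rho_+^{K-i}E_T(\Be)+\|\Btau\|_\infty\big),\qquad i=0,\ldots,K,\label{eq:forced}\\
\|\Be\|_2&\leq C\big(E_0(\Be)+E_T(\Be)+\|\Btau\|_2\big).\label{eq:forced2}
\end{align}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:roots}, $1/\sum_mb_m\zeta^m$ is analytic near $|\zeta|=1$. Its Laurent coefficients $G_j$ are absolutely summable and satisfy $\sum_mb_mG_{j-m}=\delta_{j0}$. Define $\tilde e_i=\sum_{n=r}^KG_{i-n}\tau_n$. Then $\BB_h\tilde{\Be}=\Btau$, and Young's inequality gives $\|\tilde{\Be}\|_q\leq C\|\Btau\|_q$ for $q=2,\infty$. In particular, $E_0(\tilde{\Be})+E_T(\tilde{\Be})\leq C\|\Btau\|_q$. Both estimates follow by applying Theorem~\ref{thm:kernel} to $\Be-\tilde{\Be}$.
\end{proof}

\subsection{Boundary layers at high order}\label{sec:large}
We now fix the family $k\in\{-1,0\}$, put $\chi=k+1$, and let $p\to\infty$. Constants in this subsection are independent of $p$. For $0<s<1$, real $p\geq2$, and $y\in\C\setminus[1,\infty)$, define
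\begin{gather*}
W(s)=\frac1{\pi s}\int_k^{k+1}|\sin\pi\xi|\Big(\frac{1-s}s\Big)^{\xi}\dd\xi,\\
\gamma(p)=\int_0^1s^pW(s)\dd s,\qquad R_p(y)=\int_0^1\frac{s^pW(s)}{1-ys}\dd s.
\end{gather*}
The beta integral and the reflection formula give
\begin{equation}\label{eq:gamma}
\gamma(p)=\int_k^{k+1}\frac{\Gamma(p-\xi)}{|\Gamma(-\xi)|\,\Gamma(p+1)}\dd\xi.
\end{equation}
Hence $a_{k,j}=(-1)^\chi\gamma(j)$ for integers $j\geq2$. Summing the tail of \eqref{eq:F} for $|y|<1$ and continuing analytically, we find for integer $p$ that
\begin{equation}\label{eq:tail}
P_k(y)=F_k(y)-(-1)^\chi y^pR_p(y),\qquad y\in\C\setminus[1,\infty).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\mu(p)=-\gamma'(p)/\gamma(p)$. As $p\to\infty$,
\begin{equation}\label{eq:gamma_asym}
\gamma(p)\sim p^{-\chi}(\log p)^{-1-\chi},\qquad \mu(p)\sim p^{-1}(\log p)^{\chi-1}.
\end{equation}
Locally uniformly in $\C\setminus[1,\infty)$,
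\begin{equation}\label{eq:R_asym}
\frac{R_p(y)}{\gamma(p)}\to\frac1{1-y},\qquad \frac{\partial_pR_p(y)}{\gamma'(p)}\to\frac1{1-y}.
\end{equation}
For integer $p$, uniformly in $|y|\geq5/4$,
\begin{equation}\label{eq:outer}
P_k(y)=a_{k,p}\frac{y^p}{y-1}(1+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
Uniformly in $\xi\in[k,k+1]$, the ratio $\Gamma(p-\xi)/\Gamma(p+1)$ equals $p^{-1-\xi}(1+O(1/p))$, and its logarithmic derivative in $p$ equals $-(1+\xi)p^{-1}(1+O(1/p))$. Also, $1/|\Gamma(-\xi)|\sim(\xi-k)^\chi$ as $\xi\downarrow k$. Laplace's method in \eqref{eq:gamma}, with large parameter $\log p$, gives the formula for $\gamma$ and $-\gamma'(p)\sim p^{-1-\chi}(\log p)^{-2}$. This proves \eqref{eq:gamma_asym}.

It follows that the probability densities $s^pW(s)/\gamma(p)$ and $s^p|\log s|W(s)/|\gamma'(p)|$ give mass $O(p^3(1-\epsilon)^p)$ to $[0,1-\epsilon]$, for each fixed $\epsilon\in(0,1)$. They therefore concentrate at $s=1$, which proves \eqref{eq:R_asym}.

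Finally, $a_{k,j-1}/a_{k,j}\to1$. Hence $a_{k,p-j}/a_{k,p}$ tends to $1$ for each fixed $j$, and its modulus is at most $C(9/8)^j$ for $1\leq j\leq p$. Dominated convergence in $P_k(y)/(a_{k,p}y^{p-1})=\sum_{j=1}^p(a_{k,p-j}/a_{k,p})y^{1-j}$ gives \eqref{eq:outer}.
\end{proof}

The two terms of \eqref{eq:tail} balance where $|y|$ is close to $1$. For $y=1-1/z$ with $|z|=1$, this happens near $z=e^{\pm\ii\pi/3}$. Their relative phase at the point of balance determines the layers.

\begin{theorem}\label{thm:asymptotics}
For each Adams family, there is a $C^1$ function $\varphi$, defined for large real $p$, with
\begin{align}
\varphi(p)&=\frac{2p+1-4\chi}{12}-\frac1{2\sqrt3\pi}\log\frac3{\pi\gamma(p)}+o(1),\label{eq:phase}\\
\varphi'(p)&=\frac16-\frac{1+o(1)}{2\sqrt3\pi}\,\mu(p),\label{eq:phase_derivative}
\end{align}
such that, for every sufficiently large integer $p$, we have $\varphi(p)\notin\Z$ and
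\begin{gather}
\nu_+=2\lfloor\varphi(p)\rfloor+\chi,\label{eq:count}\\
\log\frac1{\rho_+}=\frac{\sqrt3\pi+o(1)}p\{\varphi(p)\},\qquad
\log\frac1{\rho_-}=\frac{\sqrt3\pi+o(1)}p\big(1-\{\varphi(p)\}\big).\label{eq:rates}
\end{gather}
In particular,
\begin{equation*}
\nu_+=\frac M3-\frac{\log\log M}{\sqrt3\pi}+O(1)\quad\text{(A-B)},\qquad
\nu_+=\frac M3-\frac{\log(M\log^2M)}{\sqrt3\pi}+O(1)\quad\text{(A-M)}.
\end{equation*}
\end{theorem}

\begin{proof}
Put $y=1-e^{-w}$ and $S(w)=e^{-rw}\sigma(e^w)=P_k(y)$. For $|\im w|<\pi$, \eqref{eq:tail} reads
\begin{equation}\label{eq:factor}
S(w)=\frac{e^{-kw}y}{w}\big(1-H(w)\big),\qquad H(w)=(-1)^\chi we^{kw}y^{p-1}R_p(y).
\end{equation}
The first factor has no zeros in this strip. At $w=\ii\theta$ with $0<\theta<\pi$, it has argument $(\frac12-\chi)\theta$, and
\begin{equation}\label{eq:logy}
\log y=\log\Big(2\sin\frac\theta2\Big)+\ii\,\frac{\pi-\theta}2.
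\end{equation}

\emph{Step 1: the phase.} On a fixed small neighborhood of the segment $\ii[\pi/6,\pi/2]$, and for large real $p$, define with principal logarithms
\begin{equation*}
\Lambda_p(w)=\log\gamma(p)+\log w+\chi(w-\ii\pi)+(p-1)\log y+\varepsilon_p(w),\qquad \varepsilon_p=\log\frac{(1-y)R_p(y)}{\gamma(p)}.
\end{equation*}
Then $H=e^{\Lambda_p}$ for integer $p$. By \eqref{eq:R_asym} and Cauchy's estimate, $\varepsilon_p=o(1)$, $\partial_w\varepsilon_p=o(1)$, and $\partial_p\varepsilon_p=o(\mu(p))$, all uniformly. Hence
\begin{equation}\label{eq:partials}
\frac{\partial}{\partial\theta}\Lambda_p(\ii\theta)=\frac p2\Big(\cot\frac\theta2-\ii\Big)+O(1),\qquad \partial_p\Lambda_p=\log y-\mu(p)(1+o(1)).
\end{equation}
Thus $\re\Lambda_p(\ii\theta)$ is strictly increasing on $[\pi/6,\pi/2]$. Since $\log\gamma(p)=O(\log p)$, \eqref{eq:logy} shows that it has a unique zero $\theta_p=\pi/3+\delta$, with $\delta=O(p^{-1}\log p)$. We define $\varphi$ by
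\begin{equation}\label{eq:phase_def}
\Lambda_p(\ii\theta_p)=2\pi\ii\,\varphi(p).
\end{equation}
By the implicit function theorem, $\theta_p$ and $\varphi(p)$ are $C^1$ in $p$. At $\theta_p$,
\begin{equation}\label{eq:logy_local}
\log y=\frac{\ii\pi}3+\frac{\sqrt3-\ii}2\,\delta+O(\delta^2).
\end{equation}
The real and imaginary parts of \eqref{eq:phase_def} are therefore
\begin{equation*}
\frac{\sqrt3}2(p-1)\delta=\log\frac3{\pi\gamma(p)}+o(1),\qquad
2\pi\varphi=\frac\pi2-\frac{2\pi\chi}3+(p-1)\Big(\frac\pi3-\frac\delta2\Big)+o(1).
\end{equation*}
These give \eqref{eq:phase}. Next, we differentiate \eqref{eq:phase_def} in $p$ and use the real part to eliminate the derivative of $\theta_p$. By \eqref{eq:partials},
\begin{equation*}
2\pi\varphi'=\im\partial_p\Lambda_p+\Big(\frac1{\sqrt3}+O\Big(\frac{\log p}p\Big)\Big)\re\partial_p\Lambda_p.
\end{equation*}
When \eqref{eq:logy_local} is inserted, the leading terms in $\delta$ cancel. Since $p^{-2}\log^2p=o(\mu(p))$, we obtain \eqref{eq:phase_derivative}.

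From now on, $p$ is a large integer. By Theorem~\ref{thm:roots}, $H(\ii\theta_p)\neq1$, so $\varphi=\varphi(p)\notin\Z$.

\emph{Step 2: the number of roots.} Let $\alpha(\theta)$ be the continuous argument of $S(\ii\theta)$ with $\alpha(0)=0$. The function $z^{-r}\sigma(z)$ has winding number $-\nu_+$ along the unit circle. By conjugation symmetry, $\alpha(\pi)=-\pi\nu_+$.

On $[0,\pi/6]$ we have $|y|<0.6$, so $H(\ii\theta)\to0$ uniformly. Together with Step 1, this gives $|H|<1$ on $[0,\theta_p)$ and $|H|>1$ on $(\theta_p,\pi/2]$. Hence
\begin{equation*}
\alpha(\theta)=\big(\tfrac12-\chi\big)\theta+
\begin{cases}
\Arg(1-H),&0\leq\theta\leq\theta_p,\\
\im\Lambda_p+\Arg(1-1/H)-\pi-2\pi\lfloor\varphi\rfloor,&\theta_p\leq\theta\leq\pi/2.
\end{cases}
\end{equation*}
The two expressions agree at $\theta_p$ because $\Arg(1-e^{\pm2\pi\ii\varphi})=\pm\pi(\{\varphi\}-\frac12)$. Since $|H(\ii\pi/2)|\to\infty$, we get
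\begin{equation*}
\alpha(\pi/2)=(p-2)\pi/4-\chi\pi-2\pi\lfloor\varphi\rfloor+o(1).
\end{equation*}
On $[\pi/2,\pi]$ we have $|y|\geq\sqrt2$ and $y^p/(y-1)=-y^pe^{\ii\theta}$. By \eqref{eq:outer} and \eqref{eq:logy}, $\alpha$ changes by $-(p-2)\pi/4+o(1)$ on this interval. Thus $\nu_+=2\lfloor\varphi\rfloor+\chi+o(1)$. Both $\nu_+$ and $2\lfloor\varphi\rfloor+\chi$ are integers, so \eqref{eq:count} follows.

\emph{Step 3: the roots nearest the circle.} Let $D$ be the disk $|w-\ii\theta_p|\leq p^{-1/2}$. We claim that $D$ contains every zero of $S$ with $|\re w|\leq6/p$ and $0\leq\im w\leq\pi$. For such a zero, $|y|=2\sin(\frac12\im w)+O(1/p)$. The range $\im w\geq\pi/2$ is excluded by \eqref{eq:outer}, and the range $\im w\leq\pi/6$ is excluded because $H\to0$ there. In the remaining range, $\re\Lambda_p(w)=0$ gives $\log|y|=O(p^{-1}\log p)$. Hence $\im w=\pi/3+O(p^{-1}\log p)$, which proves the claim.

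On $D$, we have $\partial_w\Lambda_p=(p-1)/(e^w-1)+O(1)=p(e^{-2\pi\ii/3}+o(1))$. Integrating along segments gives, uniformly on $D$,
\begin{equation}\label{eq:linear}
\Lambda_p(w)-2\pi\ii\varphi=p\big(e^{-2\pi\ii/3}+o(1)\big)(w-\ii\theta_p).
\end{equation}
The zeros of $S$ in $D$ are the solutions of $\Lambda_p(w)=2\pi\ii j$ with $j\in\Z$. Since $\varphi-j$ is real, \eqref{eq:linear} shows that each of them satisfies
\begin{equation}\label{eq:real_part}
\re w=\frac{\sqrt3\pi+o(1)}p\,(\varphi-j).
\end{equation}
On the circle $|w-\ii\theta_p|=4\pi/p$, the left-hand side of \eqref{eq:linear} has modulus $4\pi+o(1)>2\pi$. By Rouch\'e's theorem, solutions exist for $j=\lfloor\varphi\rfloor$ and $j=\lfloor\varphi\rfloor+1$. They satisfy $|\re w|<6/p$, because $\sqrt3\pi<6$. By the claim and conjugation symmetry, the smallest positive and the largest negative real parts of zeros of $S$ are therefore attained in $D$. Now \eqref{eq:real_part} gives \eqref{eq:rates}. The last assertion follows from \eqref{eq:gamma_asym}, \eqref{eq:phase}, and \eqref{eq:count}.
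\end{proof}

The slowest kernel mode decays by a factor $e$ over about $1/(1-\rho)$ grid points. The next result shows that this length is at least of order $p$, is sometimes at least of order $p^2$, and is rarely much larger.

\begin{corollary}\label{cor:gap}
For each Adams family, the following statements hold.
\begin{itemize}
\item[(i)] The set of limit points of $p(1-\rho)$ as $p\to\infty$ is $[0,\sqrt3\pi/2]$.
\item[(ii)] There is a constant $C$ such that $1-\rho\leq Cp^{-2}$ for infinitely many $p$.
\item[(iii)] For each $\epsilon>0$, we have $1-\rho\geq p^{-2-\epsilon}$ for all but $O_\epsilon(\log X)$ of the orders $p\leq X$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:rates}, $p(1-\rho)\sim\sqrt3\pi\dist(\varphi(p),\Z)$. Let $\psi(p)=p/6-\varphi(p)$. By Theorem~\ref{thm:asymptotics}, $\psi$ eventually increases to infinity, $\psi(p)=O(\log p)$, and $\psi'(p)\sim\mu(p)/(2\sqrt3\pi)=O(1/p)$.

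For multiples $p$ of $6$, we have $\dist(\varphi(p),\Z)=\dist(\psi(p),\Z)$, and consecutive values of $\psi$ differ by $O(1/p)$. These values therefore come within $O(1/p)$ of any prescribed class modulo $1$ infinitely often. This proves (i) and (ii).

If $p$ is large and $1-\rho<p^{-2-\epsilon}$, then $\dist(\psi(p),\frac16\Z)<p^{-1-\epsilon}=o(\mu(p))$. Hence $\psi$ takes a value in $\frac16\Z$ at some point of $[p-1,p+1]$. There are only $O(\log X)$ such points up to $X+1$, which proves (iii).
\end{proof}

\section{Whole-trajectory generalization}\label{sec:trajectory}
We now derive error estimates for all $M\geq2$. The grid estimates require no smoothness of the learned function. To pass to continuous time, we follow \cite{Liu2026} and apply a sampling inequality to the trace error. For $u\in\calA$, put
\begin{equation*}
g_u(t)=u(\Bx(t))-f(\Bx(t)),\qquad \mathcal R(u)=\|g_u^{(p)}\|_{L^1(0,T)},
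\end{equation*}
with $\mathcal R(u)=\infty$ if $g_u\notin W^{p,1}(0,T)$. Constants may now depend on $T$, $\Bx$, and the auxiliary formulas, but not on $h$, $\calA$, or $u$.

\subsection{A sampling inequality}
The following inequality is standard; compare \cite[Lemma 4.1]{Liu2026}.

\begin{lemma}\label{lem:sampling}
Let $I\subset[0,T]$ be a closed interval of length at least $(p+2)h$, and let $g\in W^{p,1}(I)$. Then
\begin{equation*}
\|g\|_{L^1(I)}\leq C\Big(h\sum_{i\leq K,\ t_i\in I}|g(t_i)|+h^p\|g^{(p)}\|_{L^1(I)}\Big),
\end{equation*}
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Divide $I$ into intervals $I'$ of length between $(p+2)h$ and $2(p+2)h$. Each has $p$ consecutive nodes in its interior. On $I'$, the polynomial interpolant of $g$ at these nodes is bounded by $C\sum|g(t_i)|$. By Rolle's theorem, each derivative of order less than $p$ of the interpolation error vanishes somewhere in $I'$. The error is therefore bounded by $Ch^{p-1}\|g^{(p)}\|_{L^1(I')}$. It remains to integrate over $I'$ and sum.
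\end{proof}

\subsection{Estimates for the auxiliary formulation}
The criterion below is of the type used for boundary value methods \cite{Brugnano1996}. Theorem~\ref{thm:roots} guarantees that it can be met at every order.

\begin{theorem}\label{thm:aux}
Consider an A-B or A-M scheme with $M\geq2$, fix $n_0$ and $n_T$, and let $N$ be sufficiently large. If $n_0<\nu_-$ or $n_T<\nu_+$, then $\kappa_2(\BA_h)\geq c\rho^{-N}$ for some $c>0$. Otherwise, $\kappa_2(\BA_h)\leq C$, and every $\hat f\in\calA$ with $J_{a,h}(\hat f)\leq\inf_{\calA}J_{a,h}+\epsilon^2$, where $\epsilon\geq0$, satisfies
\begin{align}
|\hat f-f|_{2,h}&\leq C(h^p+e_{\calA}+\epsilon),\label{eq:aux_grid}\\
\int_0^T|g_{\hat f}(t)|\dd t&\leq C\big((1+\mathcal R(\hat f))h^p+e_{\calA}+\epsilon\big).\label{eq:aux_traj}
\end{align}
\end{theorem}

\begin{proof}
We have $|b_0|\leq\|\BA_h\|_2\leq1+\sum_m|b_m|$. If $n_0<\nu_-$, some nonzero decaying solution of the homogeneous recurrence vanishes at the first $n_0$ indices. Its restriction $\Bd$ to $\{0,\ldots,K\}$ satisfies $\|\Bd\|_2\geq c$ and $\|\BA_h\Bd\|_2\leq C\rho_-^K$. This gives the lower bound. The case $n_T<\nu_+$ is symmetric.

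If $n_0\geq\nu_-$ and $n_T\geq\nu_+$, then \eqref{eq:forced2} gives $\|\Be\|_2\leq C\|\BA_h\Be\|_2$ for all $\Be$, so $\kappa_2(\BA_h)\leq C$. By consistency, $J_{a,h}(f)\leq Ch^{2p}$. The triangle inequality then shows that, for every $u\in\calA$,
\begin{equation*}
|u-f|_{2,h}\leq C\big(J_{a,h}(u)^{1/2}+h^p\big),\qquad J_{a,h}(u)^{1/2}\leq C\big(|u-f|_{2,h}+h^p\big).
\end{equation*}
The second inequality bounds $\inf_{\calA}J_{a,h}^{1/2}$ by $C(e_{\calA}+h^p)$. The first, applied to $\hat f$, gives \eqref{eq:aux_grid}. Lemma~\ref{lem:sampling} and the Cauchy--Schwarz inequality give \eqref{eq:aux_traj}.
\end{proof}

Since $\nu_-+\nu_+=r$, exactly one choice gives a uniformly well-conditioned square system, namely $(n_0,n_T)=(\nu_-,\nu_+)$. The overdetermined choice $n_0=n_T=r$ also works and requires no knowledge of the roots.

\subsection{Estimates for the non-auxiliary formulation}
The next result extends the non-auxiliary estimates of \cite[Section 4.3]{Liu2026} to every order.

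\begin{theorem}\label{thm:noaux}
Consider an A-B or A-M scheme with $M\geq2$. Let $u_h\in\calA$ satisfy $J_h(u_h)=0$, and put $e_i=g_{u_h}(t_i)$, $E_0=E_0(\Be)$, and $E_T=E_T(\Be)$. For sufficiently small $h$,
\begin{align}
|e_i|&\leq C\big(\rho_-^{\,i}E_0+\rho_+^{K-i}E_T+h^p\big),\qquad i=0,\ldots,K,\label{eq:noaux_grid}\\
\int_0^T|g_{u_h}(t)|\dd t&\leq C\big(h(E_0+E_T)+(1+\mathcal R(u_h))h^p\big).\label{eq:noaux_traj}
\end{align}
If $E_0+E_T$ grows at most polynomially in $1/h$, then for each fixed $\delta\in(0,T/2)$ and all sufficiently small $h$,
\begin{equation}\label{eq:interior}
\int_\delta^{T-\delta}|g_{u_h}(t)|\dd t\leq C(1+\mathcal R(u_h))h^p.
\end{equation}
\end{theorem}

\begin{proof}
Since $J_h(u_h)=0$, consistency gives $\|\BB_h\Be\|_\infty\leq Ch^p$. Hence \eqref{eq:noaux_grid} follows from \eqref{eq:forced}. Summing over $i$ and applying Lemma~\ref{lem:sampling} yields \eqref{eq:noaux_traj}. For $t_i\in[\delta,T-\delta]$, both $i$ and $K-i$ are at least $\delta/h-1$. The first two terms in \eqref{eq:noaux_grid} then sum to at most $\rho^{\delta/h-1}(E_0+E_T)=o(h^p)$. Lemma~\ref{lem:sampling} on $[\delta,T-\delta]$ gives \eqref{eq:interior}.
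\end{proof}

\section{Numerical illustration}\label{sec:numerics}
None of the proofs uses numerical computation. As a check on the constants in Theorem~\ref{thm:asymptotics}, let $\hat\varphi$ be the right-hand side of \eqref{eq:phase} without the $o(1)$ term. Formula \eqref{eq:real_part} with $j=1$ predicts a pair of roots of modulus $\exp(\sqrt3\pi(\hat\varphi-1)/p)$. Table~\ref{tab:radii} compares this value with the A-B root radii reported in \cite[Table 3.1]{Liu2026}.

\begin{table}[htbp]
\centering
\caption{Predicted and reported root radii of A-B schemes.}\label{tab:radii}
\begin{tabular}{lcccc}
\toprule
$M=p$&4&5&6&7\\
\midrule
$\gamma(p)$&$251/720$&$95/288$&$19087/60480$&$5257/17280$\\
$\hat\varphi$&0.657&0.819&0.982&1.145\\
Predicted radius&0.627&0.821&0.983&1.119\\
Radius in \cite{Liu2026}&0.6338&0.8075&0.9829&1.1587\\
\bottomrule
\end{tabular}
\end{table}

Although the theorem concerns large $p$, the values agree to within four percent. The slow decay of the six-step kernel corresponds to a phase just below an integer. By Corollary~\ref{cor:gap}, such near coincidences occur infinitely often, and by Theorem~\ref{thm:roots} they are never exact.

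\section{Conclusion}\label{sec:conclusion}
Among all A-B and A-M schemes, only the trapezoidal rule has a discovery kernel that fails to localize. For every scheme with $M\geq2$, we obtained the optimal decay rates and a minimal set of controlling endpoint values. At high order, about two thirds of the kernel modes belong to the initial layer and one third to the terminal layer. Assigning one auxiliary condition to each mode, at the corresponding endpoint, gives a uniformly well-conditioned system and error estimates of full order.

Some questions remain. The constants in the kernel and error estimates depend on $M$, and we have not quantified this dependence. Corollary~\ref{cor:gap} bounds $1-\rho$ from below by a power of $p$ outside a sparse set of orders, but we do not know whether such a bound holds at every order. Finally, the continuous-time estimates involve the regularity of the trace error, as do those of \cite{Liu2026}.

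\begin{thebibliography}{99}
\bibitem{Aceto2007} L. Aceto, R. Pandolfi, and D. Trigiante, \emph{Stability analysis of linear multistep methods via polynomial type variation}, J. Numer. Anal. Ind. Appl. Math., 2 (2007), pp. 1--9.

\bibitem{Adelberg1998} A. Adelberg, \emph{2-adic congruences of N\"orlund numbers and of Bernoulli numbers of the second kind}, J. Number Theory, 73 (1998), pp. 47--58.

\bibitem{Blagouchine2017} I. V. Blagouchine, \emph{A note on some recent results for the Bernoulli numbers of the second kind}, J. Integer Seq., 20 (2017), Article 17.3.8.

\bibitem{Brugnano1996} L. Brugnano and D. Trigiante, \emph{Convergence and stability of boundary value methods for ordinary differential equations}, J. Comput. Appl. Math., 66 (1996), pp. 97--109.

\bibitem{Brunton2016} S. L. Brunton, J. L. Proctor, and J. N. Kutz, \emph{Discovering governing equations from data by sparse identification of nonlinear dynamical systems}, Proc. Natl. Acad. Sci. USA, 113 (2016), pp. 3932--3937.

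\bibitem{Du2022} Q. Du, Y. Gu, H. Yang, and C. Zhou, \emph{The discovery of dynamics via linear multistep methods and deep learning: Error estimation}, SIAM J. Numer. Anal., 60 (2022), pp. 2014--2045.

\bibitem{Fernandez2015} J. L. Fern\'andez, \emph{Zeros of sections of power series: Deterministic and random}, arXiv:1507.02843, 2015.

\bibitem{Hairer1993} E. Hairer, S. P. N\o rsett, and G. Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed., Springer, Berlin, 1993.

\bibitem{Keller2021} R. T. Keller and Q. Du, \emph{Discovery of dynamics using linear multistep methods}, SIAM J. Numer. Anal., 59 (2021), pp. 429--455.

\bibitem{Liu2026} Y. Liu and Y. Gu, \emph{Kernel localization and whole-trajectory generalization for linear multistep methods in deep learning-based discovery of dynamical systems}, arXiv:2608.08435, 2026.

\bibitem{Raissi2018} M. Raissi, P. Perdikaris, and G. E. Karniadakis, \emph{Multistep neural networks for data-driven discovery of nonlinear dynamical systems}, arXiv:1801.01236, 2018.

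\bibitem{Schmidt2009} M. Schmidt and H. Lipson, \emph{Distilling free-form natural laws from experimental data}, Science, 324 (2009), pp. 81--85.

\bibitem{Young2008} P. T. Young, \emph{A 2-adic formula for Bernoulli numbers of the second kind and for the N\"orlund numbers}, J. Number Theory, 128 (2008), pp. 2951--2962.

\bibitem{Zhu2022} A. Zhu, S. Wu, and Y. Tang, \emph{Error analysis based on inverse modified differential equations for discovery of dynamics using linear multistep methods and deep learning}, arXiv:2209.12123, 2022.
\end{thebibliography}

\end{document}
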